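# OPTIMIZING THE DISCREPANCY IN THE REGULARIZATION OF LINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider a linear equation observed through $N$ noisy data. The solution is known to lie in a compact, convex, centrally symmetric set, and the error is measured in any continuous seminorm. When the data errors are known only to be uncorrelated with a given variance, Tikhonov regularization with a suitable weighted least-squares discrepancy, fixed in advance, is minimax among all methods to within a factor 9.

For independent normal errors, the minimax error lies, up to constants, between the largest and the sum of $O(\log N)$ local entropy numbers. Tikhonov regularization with a suitable discrepancy attains the upper bound. The minimax error thus agrees with a deterministic modulus of continuity to within a factor $O(\log N)$, or $O(\sqrt{\log N})$ in a Hilbert norm. Both orders are best possible. For the maximum error over $M$ linear functionals, the worst possible loss of linear estimates has order exactly $\log\log M$. The discrepancies come from a duality argument, and no efficient algorithm for finding them is claimed.

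## 1. Introduction

A Tikhonov functional has three ingredients: a stabilizer, a parameter, and a measure of the discrepancy between data and fit. Davies and Anderssen [5] studied the optimization of the first two for a periodic convolution equation with uncorrelated errors. They found the rules based on the discrepancy principle to be only weakly optimal for the signal error. They also stressed that optimality for the signal need not carry over to the solution, which is the real object of interest.

In this paper we optimize the third ingredient. We ask whether a method built on a single discrepancy, chosen before the data are seen, can compete with every other method for the error in the solution. The comparison is in the minimax sense over a class of solutions, and it includes nonlinear methods and data-driven parameter choices. No relation is assumed between the operator, the class and the error norm.

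### 1.1 Discrepancies and moduli of continuity

Let

$$y=Kf+\varepsilon\in\mathbf R^N,\qquad f\in F, \tag{1.1}$$

where $K$ is linear and $F$ is convex and symmetric about the origin. A *discrepancy* is any seminorm $D$ on $\mathbf R^N$. If the errors are deterministic and $D(\varepsilon)\le1$, the attainable accuracy is given, to within a factor 2, by the modulus of continuity

$$\omega(D)=\sup\{\|f\|:\ f\in F,\ D(Kf)\le1\}. \tag{1.2}$$

This is the basic fact of optimal recovery [15]. With $\Omega(f)=\inf\{t>0:f\in tF\}$, the corresponding Tikhonov solution $f_D$ minimizes

$$D(y-Kf)^2+\Omega(f)^2. \tag{1.3}$$

If $F$ is a ball of radius $\rho$ in a stabilizing norm, this amounts to the *a priori* choice $\lambda=\rho^{-2}$.

### 1.2 Optimizing $D$

For random errors, results of comparable strength are known in three main situations.

The first is the estimation of one linear functional. For normal errors, Donoho [6], extending work of Ibragimov and Khasminskii, showed that a modulus of continuity determines the minimax error and that affine estimates are nearly minimax. Applied to $M$ functionals at once, this loses a factor $\sqrt{\log M}$.

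The second is the signal error, where local entropy determines the minimax error. This goes back to Le Cam and Birgé [2]; see Yang and Barron [19], and Neykov [16] for arbitrary bounded convex sets. These arguments use the fact that the error is measured in the metric which governs testing.

The third is that of structured classes. Donoho, Johnstone, Kerkyacharian and Picard [7] passed from optimal recovery to near-minimax estimation in Besov and Triebel scales. Closest to our work are the polyhedral estimates of Juditsky and Nemirovski [12, 13], which optimize a discrepancy formed from finitely many linear forms. They are efficiently computable, and are proved near-minimax under structural conditions on the class and the norm.

Weighted discrepancies for white noise are studied in [3]. For spectral methods, the solution error of predictive rules for choosing the parameter is analysed in [11, 14].

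We remove these restrictions, retaining only the assumptions of §2. In §3 we show that, when only moments of the errors are known, the best modulus (1.2) equals the minimax error up to absolute constants. In §4 we treat normal errors, obtain explicit entropy bounds, and find the exact order of the largest possible gap between the two quantities. In §5 we use the discrepancy principle to choose among nested classes. All proofs are in the appendix.

## 2. The general problem

Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $G$ for a standard normal vector. We assume throughout:

- (a) $X$ is a separable real Banach space and $K:X\to\mathbf R^N$ is bounded and linear;
- (b) $F\subset X$ is compact and convex, and $F=-F$;
- (c) $\|\cdot\|$ is a continuous seminorm on $X$ which does not vanish identically on $F$;
- (d) $E\varepsilon=0$, and the noise scale $\sigma>0$ is known.

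Symmetry is a real restriction. No optimality is claimed for classes such as the non-negative or the monotonic functions.

The *convolution model* of [5] has $X=L^2[0,1]$ and $(Kf)_n=(k*f)(n/N)$, $0\le n<N$. The kernel is real and periodic, and its Fourier coefficients satisfy $|\hat k_j|\asymp|j|^{-m}$ for $j\neq0$, with $m\ge1$.

Put $\psi_q(x)=|x|^q$ for $2\le q<\infty$, and $\psi_\infty(x)=\cosh x-1$. Let $\mathcal P_q$ consist of the laws with mean zero for which

$$E\psi_q(\langle a,\varepsilon\rangle)\le E\psi_q(\sigma\langle a,G\rangle),\qquad a\in\mathbf R^N. \tag{2.1}$$

No independence is required. Each class contains the law of $\sigma G$, which we call *normal errors*. The class $\mathcal P_\infty$ contains every law that is sub-Gaussian with parameter $\sigma$.

An estimate is a Borel map $\hat f:\mathbf R^N\to X$. Its *error* is the supremum of $(E\|\hat f(y)-f\|^2)^{1/2}$ over $f\in F$ and over the laws under consideration. The infimum of the error over all estimates is denoted by $r_q$ for the class $\mathcal P_q$, and by $r$ for normal errors.

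The assumption in [5] is

$$E\varepsilon=0,\qquad E\varepsilon\varepsilon^T=\sigma^2I. \tag{2.2}$$

Every estimate has the same error under (2.2) as under $\mathcal P_2$. Indeed, let $P\in\mathcal P_2$ have covariance $\Sigma$. Its mixture with weight $1-\beta$ with the centred normal law of covariance $\beta^{-1}(\sigma^2I-(1-\beta)\Sigma)$ satisfies (2.2), and we may let $\beta\to0$.

We call $D$ *admissible* for a class of laws if $ED(\varepsilon)^2\le1$ for each of them. Let $\omega_*$ be the infimum of $\omega(D)$ over the discrepancies admissible for normal errors.

Fix a countable set $\mathcal U$ of continuous linear functionals with $\|f\|=\sup_{u\in\mathcal U}|u(f)|$. A *linear filter* estimates each $u(f)$ by $\langle a_u,y\rangle$, with the vectors $a_u$ fixed in advance. Its error is defined as above, using $\sup_u|u(f)-\langle a_u,y\rangle|$. Any estimates of the numbers $u(f)$ can be converted into an element of $F$ by taking the closest fit, which at most doubles the error.

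The following facts are essentially those of optimal recovery [15].

**LEMMA 2.1.** *Let $D$ be admissible for a class of laws. Over that class:*

(i) *the Tikhonov solution $f_D$ has error at most $3\omega(D)$;*

(ii) *some linear filter has error at most $2\omega(D)$.*

*Conversely:*

(iii) *under normal errors, every linear filter has error at least $\omega_*/2$.*

## 3. Optimality when only moments are known

**THEOREM 3.1.** *Assume (a)–(d), and let $2\le q\le\infty$. There is a discrepancy $D$, admissible for $\mathcal P_q$, such that*

$$\tfrac13\,\omega(D)\le r_q\le3\,\omega(D). \tag{3.1}$$

*Hence $f_D$ has error at most $9r_q$, and some linear filter has error at most $6r_q$. For $q=2$, and so under (2.2), one may take $D(z)^2=z^TWz$ with $W$ positive semidefinite.*

Under (2.2), therefore, the statistical problem on $F$ is equivalent, up to absolute constants, to a deterministic problem with errors in an ellipsoid. No use of the data gains more than a constant factor over weighted least squares with an *a priori* parameter. The weight depends on $K$, $F$, $\sigma$ and the error norm.

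The lower bound rests on letting the errors imitate a signal. This is no longer possible when their law is known to be normal, and a different argument is needed.

## 4. Optimality for normal errors

### 4.1 Entropy bounds

For integers $j$, put

$$F_j=\{f\in F:\ |Kf|\le2^j\sigma\}. \tag{4.1}$$

For $j\ge0$, let $e_j$ be the infimum of the radii $\rho$ for which $F_j$ can be covered by $Q_j=16^{4^j}$ closed $\|\cdot\|$-balls of radius $\rho$. Thus $F$ is localized in the signal and covered in the error norm.

Put $N_*=N$. If $\|f\|=\max_{i\le M}|u_i(f)|$ for $M$ continuous linear functionals, we may instead put $N_*=\min\{N,\log4M\}$. Let $J=\lceil\log_4N_*\rceil$, and define $\mathcal E$ and $\Gamma$ as follows, with $0\le j\le J$.

| Error seminorm | $\mathcal E$ | $\Gamma$ |
|---|---|---|
| arbitrary | $\sum_j e_j$ | $J+1$ |
| given by a semi-inner product | $(\sum_j e_j^2)^{1/2}$ | $\sqrt{J+1}$ |
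| the signal error $\lvert Kf\rvert$ | $\max_j e_j$ | $1$ |

**THEOREM 4.1.** *Assume (a)–(d). There is a discrepancy $D$, admissible for $\mathcal P_\infty$ and hence for normal errors, such that*

$$\tfrac13\max_{0\le j\le J}e_j\ \le\ r\ \le\ r_\infty\ \le\ 3\,\omega(D)\ \le\ C\mathcal E, \tag{4.2}$$

*where $C$ is an absolute constant. In particular,*

$$\tfrac13\,r\le\omega_*\le\omega(D)\le C\,\Gamma\,r. \tag{4.3}$$

The first inequality in (4.2) is the usual Fano bound, and for the signal error the relation $r\asymp\max_je_j$ is a form of the known entropy formula [16]. The new part is the last inequality in (4.2). It has four consequences, valid for every problem satisfying (a)–(d).

1. The Fano bound is correct to within a factor $C\Gamma$.
2. Tikhonov regularization with a suitable discrepancy is minimax to within a factor of the same order.
3. To within that factor, independent normal errors are least favourable among all sub-Gaussian errors, however dependent.
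4. For the maximum error over $M$ functionals, linear estimates are minimax to within $O(\log\log M)$, whatever the value of $N$.

Often no logarithm is lost. In the convolution model with fixed $\sigma$ and $L^2$ error, let $F$ be the unit ball of the periodic Sobolev space of order $p>0$, and let $\nu=m+p$. Interpolation and the classical entropy estimate for $F$ give

$$e_j=O\big(\min\{(4^j/N)^{p/(2\nu)},\,4^{-jp}\}\big).$$

These bounds decrease geometrically on both sides of their peak, so (4.2) returns the familiar rate $N^{-p/(2\nu+1)}$. In general, however, the sum cannot be replaced by the maximum in the upper bound for $r$. An example follows the proof of Theorem 4.1.

### 4.2 The logarithms are necessary

When $K=I$ and $f$ is unconstrained, $r_\infty\le Cr$ follows from Talagrand's comparison theorem for sub-Gaussian processes [18]. One might therefore expect (4.3) to hold without the factor $\Gamma$. It does not, even in the model of [5].

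**THEOREM 4.2.** (i) *Consider the convolution model with $L^2$ error. For every $\sigma>0$ and all sufficiently large $N$, there is a class $F$ satisfying (b), depending on $N$ and $\sigma$, for which*

$$\omega_*\ge c\sqrt{\log N}\;r>0. \tag{4.4}$$

*Here $c>0$ depends only on the kernel.*

(ii) *For all sufficiently large $N$ and $M$, there is a problem satisfying (a)–(d), with $N$ data and an error seminorm given by $M$ functionals, for which*

$$\omega_*\ge c\,\log\big(\min\{N,\log4M\}\big)\,r. \tag{4.5}$$

*Here $c>0$ is absolute.*

By Lemma 2.1(iii) and Theorem 3.1, the same lower bounds hold, with smaller constants, for the error of every linear filter and for $r_\infty$. The orders in (4.3), and in consequences 3 and 4, are therefore exact.

## 5. The discrepancy principle when the class is unknown

Let $F^{(1)}\subset F^{(2)}\subset\cdots$ be classes satisfying (b) and (c). They may, for example, be balls of increasing radius and decreasing order of smoothness. Given $D$, the discrepancy principle selects the first class containing an element $\hat f$ with

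$$D(y-K\hat f)\le1, \tag{5.1}$$

and returns such an element, or zero if there is none.

**THEOREM 5.1.** *Assume (a) and normal errors with known $\sigma$, and let $0<\alpha<1$. There is a single discrepancy $D$ with the following property. For every $i$ and every $f\in F^{(i)}$, with probability at least $1-\alpha$,*

$$\|\hat f-f\|\le C\,\Gamma\sqrt{\log(2i/\alpha)}\;r(F^{(i)}). \tag{5.2}$$

*Here $r(F^{(i)})$ is the minimax error on $F^{(i)}$, and $C$ is absolute.*

Once its discrepancy has been optimized, the principle thus comes within logarithmic factors of the minimax error in the solution on all the classes at once.

## References

[1] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion", *USSR Comput. Math. and Math. Phys.* 24 (1984), 181–182.

[2] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation", *Z. Wahrsch. Verw. Gebiete* 65 (1983), 181–237.

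[3] G. Blanchard and P. Mathé, "Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration", *Inverse Problems* 28 (2012), 115011.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities* (Oxford University Press, 2013).

[5] A. R. Davies and R. S. Anderssen, "Optimization in the regularization of ill-posed problems", *J. Austral. Math. Soc. Ser. B* 28 (1986), 114–133.

[6] D. L. Donoho, "Statistical estimation and optimal recovery", *Ann. Statist.* 22 (1994), 238–270.

[7] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, "Wavelet shrinkage: asymptopia?", *J. Roy. Statist. Soc. Ser. B* 57 (1995), 301–369.

[8] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes", *J. Funct. Anal.* 1 (1967), 290–330.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric goodness-of-fit testing under Gaussian models* (Springer, New York, 2003).

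[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical estimation: asymptotic theory* (Springer, New York, 1981).

[11] T. Jahn and M. Kirilin, "Convergence of generalized cross-validation with applications to ill-posed integral equations", arXiv:2506.14558 (2025).

[12] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations", *Electron. J. Stat.* 14 (2020), 458–502.

[13] A. Juditsky and A. Nemirovski, *Statistical inference via convex optimization* (Princeton University Press, 2020).

[14] H. Li and F. Werner, "Empirical risk minimization as parameter choice rule for general linear regularization methods", *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020), 405–427.

[15] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery", in *Optimal estimation in approximation theory* (Plenum, New York, 1977), 1–54.

[16] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints", *IEEE Trans. Inform. Theory* 69 (2023), 1244–1260.

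[17] A. Pietsch, "Absolut $p$-summierende Abbildungen in normierten Räumen", *Studia Math.* 28 (1967), 333–353.

[18] M. Talagrand, "Regularity of Gaussian processes", *Acta Math.* 159 (1987), 99–149.

[19] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence", *Ann. Statist.* 27 (1999), 1564–1599.

## Appendix: Proofs

Dividing the data by $\sigma$, we take $\sigma=1$. The minimizers used below exist by compactness and can be chosen as Borel functions of the data. Conditional expectations of random elements of $F$ are Bochner integrals, and remain in $F$.

**PROOF OF LEMMA 2.1.** By homogeneity, every $h$ in the span of $F$ satisfies

$$\|h\|\le\omega(D)\max\{\Omega(h),D(Kh)\}. \tag{A1}$$

Put $Z=(1+D(\varepsilon)^2)^{1/2}$, so that $EZ^2\le2$.

(i) Comparison with the true $f$ in (1.3) shows that $\Omega(f_D)$ and $D(y-Kf_D)$ are at most $Z$. Hence $\Omega(f_D-f)$ and $D(K(f_D-f))$ are at most $2Z$. By (A1), the error is at most $2\sqrt2\,\omega(D)$.

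(ii) Let $u\in\mathcal U$. By (A1) and the Hahn–Banach theorem, the functional $(h,Kh)\mapsto u(h)$ extends to a linear functional $\ell$ on $\operatorname{span}F\times\mathbf R^N$ with

$$|\ell(h,z)|\le\omega(D)\max\{\Omega(h),D(z)\}.$$

Define $\langle a_u,z\rangle=\ell(0,z)$. Then $u(f)-\langle a_u,y\rangle=\ell(f,-\varepsilon)$, whose modulus is at most $\omega(D)Z$ for every $u$.

(iii) Let a filter have finite error $e$, which is positive by (c). Taking $f=0$ shows that $D(z)=e^{-1}\sup_u|\langle a_u,z\rangle|$ satisfies $ED(G)^2\le1$. It is finite on a subspace of full measure, hence everywhere, and so is admissible. Jensen's inequality gives $\sup_u|u(f)-\langle a_u,Kf\rangle|\le e$ on $F$. Thus $\|f\|\le e+eD(Kf)$, and $\omega(D)\le2e$. ∎

The next lemma uses a separation argument of the kind found in Pietsch's domination theorem [17].

**LEMMA A.1.** *Let $2\le q\le\infty$ and $t>0$. At least one of the following holds.*

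(I) *Some $D$ admissible for $\mathcal P_q$ has $\omega(D)\le\sqrt2\,t$, and $D^2$ is a quadratic form if $q=2$.*

(II) *There is a random element $f^*$ of $F$ such that $\|f^*\|\ge t$ almost surely and the law of $Kf^*$ belongs to $\mathcal P_q$.*

**PROOF.** For $a\ne0$ put $\Phi_a(z)=\psi_q(\langle a,z\rangle)/E\psi_q(\langle a,G\rangle)$. Let $\Phi$ be a finite convex combination of these functions, and let $D_\Phi$ be the seminorm with unit ball $\{\Phi\le1\}$.

We have $\Phi(\beta z)\ge\beta^2\Phi(z)$ for $\beta\ge1$. If $\beta=D_\Phi(z)>1$, then $\Phi(z/\beta)=1$, so $\Phi(z)\ge\beta^2$. Hence $D_\Phi^2\le1+\Phi$, and $D=D_\Phi/\sqrt2$ is admissible for $\mathcal P_q$. Also $\omega(D)\le\sqrt2\,\omega(D_\Phi)$, and $D_\Phi^2=\Phi$ when $q=2$.

Suppose that (I) fails. Then $\omega(D_\Phi)>t$ for every $\Phi$. The compact set $S=\{f\in F:\|f\|\ge t\}$ therefore contains, for every $\Phi$, a point with $\Phi(Kf)\le1$.

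Fix $a_1,\dots,a_n$. As the law of $f$ ranges over all probability measures on $S$, the vectors $(E\Phi_{a_i}(Kf))_{i\le n}$ form a compact convex set. This set meets $(-\infty,1]^n$, since otherwise strict separation would give a convex combination $\Phi$ with $\Phi(Kf)>1$ throughout $S$.

The probability measures on $S$ are weakly compact, so one of them satisfies $E\Phi_a(Kf)\le1$ for all $a\neq0$. Multiplying by an independent random sign gives (II). ∎

**PROOF OF THEOREM 3.1.** Suppose that (II) holds, and let $\hat f$ have error $e$ over $\mathcal P_q$. We read the same data once as signal and once as noise, as in Bakushinskii's argument [1].

Zero noise belongs to $\mathcal P_q$, so $\|\hat f(Kf)-f\|\le e$ for all $f\in F$. The solution $0$ with noise $Kf^*$ gives $E\|\hat f(Kf^*)\|\le e$. Hence $t\le E\|f^*\|\le2e$, and so $t\le2r_q$.

We have $r_q\ge r>0$, because two normal laws with the same nonsingular covariance cannot be distinguished with certainty. Thus (I) holds for $t=2.1\,r_q$, and gives $\omega(D)\le3r_q$. Lemma 2.1 supplies the remaining assertions. ∎

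**PROOF OF THEOREM 4.1.**

*The lower bound.* We use Fano's inequality in the following form (see [10]). If a mean is drawn uniformly from $Q$ vectors of length at most $b$ and observed with noise $G$, any decision errs with probability at least $1-(b^2/2+\log2)/\log Q$.

If $\rho<e_j$, then $F_j$ contains $Q_j$ points at mutual distances greater than $\rho$. With $b=2^j$, the error probability is at least $1/2$. Choosing the point nearest to an estimate, we obtain $r^2\ge\rho^2/8$. Hence $r\ge e_j/3$.

*One step of the upper bound.* We bound $t$ in (II) by a chaining argument in the spirit of Dudley [8], with conditional expectations in place of nearest points. The point is that averaging over a small cell changes the solution little in the error norm, but forces a substantial reduction of the signal.

Call a random element $f$ of $F$ *$s$-small* if

$$E\cosh\langle a,Kf\rangle\le\exp(s^2|a|^2/2),\qquad a\in\mathbf R^N.$$

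This property is preserved by conditional expectation, and by multiplication by random scalars in $[0,1]$. If $P(A)>0$ and $\theta=E(Kf\mid A)$, Jensen's inequality gives $\frac12P(A)e^{\langle a,\theta\rangle}\le e^{s^2|a|^2/2}$. Taking $a=\theta/s^2$, we find

$$|E(Kf\mid A)|^2\le2s^2\log\big(2/P(A)\big). \tag{A2}$$

Let $\rho_j>e_j$. For $h\in F_j$, the segment $[-h,h]$ is covered by $Q_j$ balls of radius $\rho_j$. Comparing lengths gives

$$\|h\|\le Q_j\rho_j,\qquad h\in F_j. \tag{A3}$$

In particular $e_0>0$, by (c).

Fix $s=1/20$, and let $f$ be $s$-small with values in $F_j$, where $j\ge1$. Partition $F_j$ into at most $Q_j$ Borel cells, each contained in a ball of radius $\rho_j$. Let $\bar f$ be the conditional expectation of $f$ given its cell. By convexity, $\bar f$ lies in $F_j$ and in the same ball as $f$.

Put $f'=\bar f$ on cells of probability at least $Q_j^{-3}$, and $f'=0$ on the others. Then $f'$ is $s$-small, and by (A2)

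$$|Kf'|^2\le2s^2\log(2Q_j^3)\le19s^24^j\le4^{j-2}.$$

Thus $f'$ takes values in $F_{j-2}\subset F_{j-1}$. The discarded cells have total probability at most $Q_j^{-2}$. Since $\|f-\bar f\|\le2\rho_j$, (A3) gives

$$E\|f\|\le E\|f'\|+3\rho_j. \tag{A4}$$

For a semi-inner product we have $E\|f\|^2=E\|\bar f\|^2+E\|f-\bar f\|^2$. The last term is at most $\rho_j^2$, because the conditional mean does at least as well as the centre of the ball. By (A3) again,

$$E\|f\|^2\le E\|f'\|^2+2\rho_j^2. \tag{A5}$$

*Iteration.* Apply this step for $j=J,\dots,1$, finish with (A3) for $j=0$, and let $\rho_j\downarrow e_j$. Every $s$-small $f$ with values in $F_J$ then satisfies

$$E\|f\|\le16\,\mathcal E \tag{A6}$$

in the first two cases of the table.

Suppose that (II) holds with $q=\infty$. Then $f^*$ is $1$-small, and letting $a\to0$ shows that $E|Kf^*|^2\le N$.

If $N_*=\log4M<N$, replace $f^*$ by its conditional expectation given the index and sign of the first functional attaining $\|f^*\|$. The new element is still $1$-small and has seminorm at least $t$. There are at most $2M$ conditioning events, so (A2) and the concavity of the logarithm give $E|Kf^*|^2\le2\log4M$.

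In either case $E|Kf^*|^2\le2N_*$. Let $f=sf^*$ when $s^2|Kf^*|^2\le N_*$, and $f=0$ otherwise. This element is $s$-small and lies in $F_J$. Markov's inequality gives $E\|f\|\ge st/2$, so (A6) implies $t\le640\,\mathcal E$.

For the signal error, take instead $f=stf^*/\|f^*\|$. It is $s$-small, and $|Kf|=st\le\sqrt N$. If $st\le1$, (A3) gives $st\le16e_0$. Otherwise choose $j$ with $2^{j-1}<st\le2^j$, so that $1\le j\le J$. By (A4),

$$st\le2^{j-2}+3e_j\le st/2+3e_j.$$

Again $t\le640\,\mathcal E$.

Consequently (I) holds for $t=641\,\mathcal E$. With Lemma 2.1(i), this proves (4.2). Finally, (4.3) follows from $\mathcal E\le\Gamma\max_je_j\le3\Gamma r$ and Lemma 2.1(i). ∎

*The sum is needed in (4.2).* Take $X=\bigoplus_{l=0}^{L-1}\mathbf R^{4^l}$, $K=I$, $F=[-1,1]^N$ and $\|f\|=\sum_l2^{-l}|f_l|$. On $F_j$, the blocks $l>j$ contribute at most $1$ to the norm. A block $l\le j$ is covered to accuracy $2^{l-j}$ by $(3\cdot2^{j-l})^{4^l}$ balls, and the product of these numbers is less than $Q_j$. Hence $e_j\le3$ for all $j$.

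If the coordinates of $f$ are independent random signs, each is estimated with mean absolute error at least an absolute constant $c>0$. Since $2^{-l}|h_l|$ is at least the average absolute coordinate of $h_l$, we get $r\ge cL$, and $L\asymp\log N$.

For Theorem 4.2 we need a standard fact about nearly orthogonal subspaces.

**LEMMA A.2.** *If $0<\eta\le1$ and $n\ge64d/\eta^2$, there are $\lfloor e^d\rfloor$ linear isometries $\mathbf R^d\to\mathbf R^n$ such that $\|U^TU'\|_{\rm op}\le\eta$ for any two of them.*

**PROOF.** Choose them independently and uniformly. For unit vectors $x,x'$, the spherical cap bound gives

$$P(|\langle Ux,U'x'\rangle|>\eta/2)\le2e^{-n\eta^2/8}.$$

The unit sphere of $\mathbf R^d$ has a $1/4$-net with at most $9^d$ points, and the operator norm is at most twice the maximum over pairs of net points. The probability of failure is therefore at most $2e^{2d}81^de^{-8d}<1$. ∎

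**PROOF OF THEOREM 4.2.** The construction exploits the fact that a signal can be detected at amplitudes too small for it to be estimated [9]. A solution is a path in a tree. The subspace in which each step is observed identifies earlier steps, so that only the last few steps are lost.

*Step 1: the class.* Let $B\ge256$ be a large absolute integer, let $L\ge2$, and put $d_l=B^{L+l}$ for $0\le l<L$. Form a tree of depth $L$ with its root at level $0$. A node $v$ of level $l<L$ has one child $(v,b)$ for each unit vector $b\in\{\pm d_l^{-1/2}\}^{d_l}$. There are at most $\exp(d_l/B)$ nodes of level $l<L$, and at most $\exp(B^{2L})$ leaves.

An element $f$ of $X$ has a component $f_v\in\mathbf R^{d_l}$ for each node $v$ of level $l<L$. For a leaf $x$, put $f^x_v=b$ if the path to $x$ passes from $v$ to $(v,b)$, and $f^x_v=0$ if it misses $v$. Let

$$F=\Big\{\sum_xc_xf^x:\ \sum_x|c_x|\le1\Big\},$$

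$$\|f\|_2^2=\sum_v|f_v|^2,\qquad\|f\|_\infty=\max_x|\langle f,f^x\rangle|.$$

Then $\|f^x\|_2=\sqrt L$ and $\|f^x\|_\infty=L$. Both seminorms are at most $\sum_v|f_v|$, and $\|f\|_\infty$ is at most the largest sum of the $|f_v|$ along a path.

For $f\in F$, fix a representation, and let $\mu(v)$ be the sum of $|c_x|$ over the leaves at or below $v$. Then $|f_v|\le\mu(v)$. The sum of $\mu$ over any antichain (a set of nodes none of which lies below another) is at most $1$.

*Step 2: the operator.* Put $\eta=4^{-L}$ and $n=2^{16}64^LB^{2L}$. The data consist of one block in $\mathbf R^n$ for each pair $0\le h\le l<L$. For such a pair write $i=l-h$ and $n_{hl}=2^{10}4^id_l$. By Lemma A.2, choose two families of isometries:

- $U_{hv}:\mathbf R^{d_l}\to\mathbf R^{n_{hl}}$, for $v$ of level $l$, with $\|U_{hv}^TU_{hv'}\|_{\rm op}\le2^{-i-2}$ for $v\ne v'$;
- $W_{lw}:\mathbf R^{n_{hl}}\to\mathbf R^n$, for $w$ of level $h$, with $\|W_{lw}^TW_{lw'}\|_{\rm op}\le\eta$ for $w\ne w'$.

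Let $V_{hv}=W_{lw}U_{hv}$, where $w$ is the node of level $h$ on the path to $v$. Since $\eta\le2^{-L-1}\le2^{-i-2}$,

$$\|V_{hv}^TV_{hv'}\|_{\rm op}\le2^{-i-2},\qquad v\ne v'. \tag{A7}$$

When $h=l$, this bound improves to $\eta$.

Put $\gamma_{hl}^2=2^{-i-1}$ for $h\ge1$, and $\gamma_{0l}^2=2^{-l}$, so that $\sum_h\gamma_{hl}^2=1$. Define

$$(Kf)_{hl}=\gamma_{hl}\sqrt{d_l}\sum_{v\text{ of level }l}V_{hv}f_v. \tag{A8}$$

The number of data is $N_0=nL(L+1)/2\le C_1^L$, for an absolute constant $C_1\ge4B^2$.

*Step 3: the modulus is large.* For $v$ of level $l$, the map $V_vb=(\gamma_{hl}V_{hv}b)_{h\le l}$ is an isometry. Let $G_l$ be the part of $G$ in the blocks with second index $l$. Define a random leaf $x$ by moving from a node $v$ of level $l$ to its child with label $d_l^{-1/2}\operatorname{sign}(V_v^TG_l)$.

The event that a given leaf is reached is an intersection of independent events, one for each $G_l$. Hence

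$$E(G\mid x)=\sqrt{2/\pi}\,Kf^x.$$

If $D$ is admissible for normal errors, Jensen's inequality gives $ED(\sqrt{2/\pi}\,Kf^x)\le1$. Some leaf therefore satisfies $D(\sqrt{2/\pi}\,Kf^x)\le1$. Thus, for any error seminorm,

$$\omega_*\ge\sqrt{2/\pi}\,\min_x\|f^x\|. \tag{A9}$$

This remains true if data consisting of pure noise are appended.

*Step 4: locating the paths.* Adding and subtracting an auxiliary standard normal vector gives independent observations $y'$ and $y''$, each with mean $Kf$ and covariance $2I$. The randomization can be removed at the end by averaging, which does not increase the error.

Let $w$ have level $h\ge1$, and let $h\le l<L$. Put

$$z=W_{lw}^T(Kf)_{hl},\qquad\Delta=\gamma_{hl}^24^{-i}d_l,\qquad T=|W_{lw}^Ty'_{hl}|^2-2n_{hl}.$$

We single out two cases.

(A) Some node $v$ of level $l$, at or below $w$, has $|f_v|\ge2^{-i}$. By (A7),
$$|z|\ge|U_{hv}^Tz|\ge\gamma_{hl}\sqrt{d_l}\,(2^{-i}-2^{-i-2}),$$
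so $|z|^2\ge9\Delta/16$.

(B) $\mu(w)\le2^{-L-1}$. Then
$$|z|\le\gamma_{hl}\sqrt{d_l}\,(\mu(w)+\eta)\le\gamma_{hl}\sqrt{d_l}\,2^{-L},$$
so $|z|^2\le\Delta/4$.

Say that the test $(w,l)$ *fires* if $T>2\Delta/5$. With $g$ standard normal in $\mathbf R^{n_{hl}}$,

$$T-|z|^2=2\sqrt2\,\langle z,g\rangle+2(|g|^2-n_{hl}).$$

Failure to fire in case (A) requires this quantity to be at most $-|z|^2/4$. Firing in case (B) requires it to be at least $3\Delta/20$. We use the normal tail bound and the chi-square bound [4]

$$P\big(\big||g|^2-n_{hl}\big|>\xi\big)\le2\exp\big(-c\min\{\xi,\xi^2/n_{hl}\}\big).$$

Since $\Delta\le n_{hl}$, either mistake has probability at most $3\exp(-c'\Delta^2/n_{hl})$. Moreover,

$$\Delta^2/n_{hl}=2^{-12}256^{-i}d_l\ge2^{-12}d_h.$$

Each mistake thus has probability at most $3e^{-c_1d_h}$, where $c_1>0$ is absolute and independent of $B$. Take $B\ge2/c_1$. Summing over all tests, the probability of any mistake is at most

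$$3L^2\exp(-c_1B^L/2). \tag{A10}$$

Let $\mathcal T$ consist of the root, the nodes for which some test fires, and their ancestors. Let $\partial\mathcal T$ be the set of nodes outside $\mathcal T$ whose parents are in $\mathcal T$; this is an antichain.

Suppose that no mistake occurs. By (B), each level of $\mathcal T$ has at most $H=2^{L+1}$ nodes. By (A), a non-leaf node $v$ lying $i\ge0$ levels below $\partial\mathcal T$ has $|f_v|<2^{-i}$.

*Step 5: the estimate.* Put $\hat f_v=0$ for $v\notin\mathcal T$. For $v\in\mathcal T$ of level $l$, let $\Pi_v$ project orthogonally onto the span of the labels of its children in $\mathcal T$, and put

$$\hat f_v=(\gamma_{ll}\sqrt{d_l})^{-1}\,\Pi_vV_{lv}^Ty''_{ll}.$$

Condition on $y'$, and suppose that no mistake has occurred. For $v\in\mathcal T$, the difference $\hat f_v-f_v$ has three parts:

- the projection error, of length at most the sum of $\mu$ over the children of $v$ in $\partial\mathcal T$;
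- interference from other nodes, of length at most $\eta$;
- noise, with mean square at most $4H/d_l$.

Therefore $\sum_{v\in\mathcal T}|\hat f_v-f_v|$ has root mean square at most

$$1+LH\eta+2LH\sqrt{H/d_0}\le3.$$

Along any path, the nodes outside $\mathcal T$ contribute at most $\sum_{i\ge0}2^{-i}=2$. The nodes lying $i$ levels below $\partial\mathcal T$ form an antichain, so they contribute at most $2^{-i}$ to $\|\hat f-f\|_2^2$. In either seminorm, the conditional root mean square error is thus at most $5$.

Finally, replace $\hat f$ by a nearest point of $F$. This at most doubles $\|\hat f-f\|$, and bounds it by $2L$ in all cases. By (A10), for $B$ large enough, the resulting $F$-valued estimate has

$$\text{error at most }11. \tag{A11}$$

*Step 6: proof of (ii).* Take the largest $L$ with $C_1^L\le\min\{N,\log4M\}$. Then $N_0\le N$, and there are at most $M$ leaves. Append zero rows to $K$ and repeat functionals as necessary. For $\|\cdot\|_\infty$, (A9) and (A11) give $\omega_*\ge\sqrt{2/\pi}\,L$ and $r\le11$. This proves (4.5).

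*Step 7: proof of (i).* Denote the operator (A8) by $K_0$. In the convolution model there are orthonormal real trigonometric polynomials $\phi_1,\dots,\phi_{N-2}$ whose sampled images are orthogonal. After division by the original $\sigma$, these images have lengths $\tau_j\asymp\sigma^{-1}N^{1/2}j^{-m}$.

Let $A=A_1^L$. Assign the coordinates of the blocks with $h<l$ to distinct indices $j\le N_0$. Assign those of the block $(l,l)$ to the $n$ indices following $j_l=\lceil Ad_l^{-1/(2m)}\rceil$. If $A_1$ is large enough, depending only on $m$, then every $j_l\ge N_0$, all these indices are distinct and at most $2A$, and

$$4LB^{2L}(N_0/A)^{2m}\le1.$$

Take the largest $L$ with $2A\le N-2$, so that $L\asymp\log N$. Define

$$\Psi f=\sum_j\tau_j^{-1}(K_0f)_j\,\phi_j.$$

The class $\Psi F$ satisfies (b). After a rotation, the normalized data for the solution $\Psi f$ are $K_0f+G$ together with pure noise.

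Put $\kappa=\sigma N^{-1/2}A^m$. On the block $(l,l)$ we have $\tau_j^{-2}\asymp\kappa^2/d_l$. On the other blocks, $\tau_j^{-2}\le C\kappa^2(N_0/A)^{2m}$. For $f\in2F$,

$$\sum_l|(K_0f)_{ll}|^2/d_l\le\|f\|_2^2+4L\eta,\qquad|K_0f|^2\le4LB^{2L}.$$

For $f=f^x$, the first sum is at least $L/2$. Hence, with constants depending only on the kernel,

$$\|\Psi f\|_{L^2}^2\le C\kappa^2(\|f\|_2^2+2)\quad(f\in2F),\qquad\|\Psi f^x\|_{L^2}^2\ge c\kappa^2L.$$

Applying $\Psi$ to the estimate in (A11) gives $r\le C\kappa$, while (A9) gives $\omega_*\ge c\kappa\sqrt L$. This proves (4.4). ∎

**PROOF OF THEOREM 5.1.** Let $D_i$ be the discrepancy given by Theorem 4.1 for $F^{(i)}$, and let $\omega_i$ be its modulus on that class. Every linear form $\langle a,\cdot\rangle$ dominated by $D_i$ has $|a|^2\le ED_i(G)^2\le1$. Thus $D_i$ is $1$-Lipschitz, and Gaussian concentration [4] gives

$$P(D_i(G)>1+\xi)\le e^{-\xi^2/2}.$$

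Put $t_i=1+\sqrt{2\log(2i^2/\alpha)}$ and $D=\sup_iD_i/t_i$. This is a finite seminorm, and

$$P(D(G)>1)\le\sum_i\frac{\alpha}{2i^2}\le\alpha.$$

If $f\in F^{(i)}$ and $D(\varepsilon)\le1$, then $f$ itself satisfies (5.1), so $\hat f\in F^{(i)}$. Also $D_i(K(\hat f-f))\le2t_i$. By (A1), $\|\hat f-f\|\le2t_i\omega_i$, and (4.3) gives (5.2). ∎
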